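# Additive Noise Improves the Generalization of Rectifier Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Holmström and Koistinen proved that back-propagation training with additive noise is consistent, and left open when the noise is guaranteed to improve generalization. We answer this question for rectifier (ReLU) networks of any fixed depth and width whose loss has a regular minimum. For every Lipschitz data density with exponential tails, training on $n$ samples with noise of level $1/(\sqrt n\log n)$ gives a strictly smaller expected test loss than noiseless training, for all large $n$. It also beats weight decay of every strength. The result follows from an expansion of the expected test loss, which also identifies the best noise. For smooth densities the best level is of order $n^{-1/3}$ in every dimension, and a data-driven rule attains the optimal gain. If the network can represent the target exactly, the best spherically symmetric noise imitates the error with which the network locates its own kinks. For logistic units the corresponding guarantee is false.**

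## I. Introduction

A network fitted to finitely many samples follows the accidents of those samples. One of the oldest remedies is to jitter the training vectors with random noise. Holmström and Koistinen [1] identified this practice with sampling from a kernel density estimate and proved that it is consistent. Noiseless training is also consistent, however, and they pointed out that they had no conditions under which the noise is guaranteed to help.

Later analyses expand the noisy loss in powers of the noise level $h$ and find a penalty of order $h^2$ [2]–[4]. This describes what is minimized, but not whether the test loss goes down. Improvement is known for linear models, where noise acts as weight decay [5], [6]. It is also known for perturbations that preserve the data distribution [7], which additive noise does not. Exact asymptotics are available when the hidden layer is random and frozen [8]. We know of no earlier guarantee for general networks whose hidden layers are trained.

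We obtain such a guarantee for rectifier networks. The back-propagation gradient of such a network jumps when the input crosses a surface on which a hidden unit switches. Noise averages across the jump and lowers the variance of the gradient by an amount of order $h$. It changes the mean of the gradient only by an amount of order $h^2$. The first effect is favorable whatever the architecture and the target may be, and it dominates for small $h$.

The mechanism is known in statistics. Smoothing improves sample quantiles at second order [9], [10], and smoothing an indicator is one explanation of bagging [11]. Already Fisher [12] observed that a kink in the likelihood causes an unusually large loss of information. The closest works are those of Kaplan and Sun [13] and Fernandes, Guerre, and Horta [14] on linear quantile regression, where a variance reduction of order $h$ and the bandwidth $n^{-1/3}$ appear. They compare mean squared errors of approximations to the estimators.

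Here we compare the expected test losses of exact minimizers of two nonconvex training losses. The usual linearization of the noiseless minimizer has a remainder of order $n^{-3/4}$, which leaves an uncertainty of order $n^{-5/4}$ in the test loss. This exceeds the gain to be detected. We get around the difficulty by an integration by parts in the training vectors, in the spirit of Stein [15]. It expresses the test loss through the *minimum values* of the training losses, which can be approximated much more accurately than the minimizers.

Section II states the main results, Section III treats the choice of noise, Section IV gives two examples, and Section V concludes. All proofs are in the Appendix.

## II. Comparing Training With and Without Noise

### A. Training of Rectifier Networks

Consider a feedforward network $g(x,w)$ with input $x\in\mathbf R^k$. Hidden unit $j$ outputs $\max\{a_j(x,w),0\}$, where $a_j$ is an affine combination of $x$ and the outputs of earlier units. The output layer is affine. Each weight and bias is an affine function of a parameter $w$ in a compact set $W\subset\mathbf R^l$, so weights may be shared or frozen.

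The loss at $z=(x,y)$ is $\ell(z,w)=\varphi(y,g(x,w))$, where $\varphi$ is smooth and it and all its derivatives grow at most polynomially. This covers squared error, with or without logistic output units, and cross-entropy. Let $\psi(z,w)$ be the gradient of $\ell$ in $w$ as computed by back-propagation, the rectifier being assigned the derivative $0$ at $0$.

The training vectors $Z_1,\dots,Z_n$ are independent copies of $Z=(X,Y)$. We assume throughout that $Z$ has a Lipschitz density $f$ with

$$f(z)+\|\nabla f(z)\|\le Ce^{-c\|z\|}\quad\text{a.e.}\tag{1}$$

Here and below $c$ and $C$ denote positive constants. In pattern classification $Y$ takes finitely many values. Integration over $y$ then means summation, and derivatives and translations in $z$ refer to $x$ only.

The noise vector $S$ is added to the input, or to both input and output. It has mean zero and a finite exponential moment, and its input part has a nonsingular covariance matrix. We write $S'$ for an independent copy and put

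$$\ell_h(z,w)=E\,\ell(z+hS,w),\qquad \psi_h(z,w)=E\,\psi(z+hS,w).$$

As in the inner limit of the theorems of [1], the supply of noisy copies is unlimited. To allow a comparison with weight decay, let $\hat w_{h,\mu}$ be any measurable minimizer over $W$ of

$$\frac1n\sum_{i=1}^n\ell_h(Z_i,w)+\mu\,\Omega(w),\qquad h,\mu\ge0.\tag{2}$$

Let $\bar w$ minimize the test loss $\lambda(w)=E\,\ell(Z,w)$. The penalty $\Omega$ is a smooth function with polynomially bounded derivatives and $\nabla\Omega(\bar w)\ne0$, such as the sum of the squared trained weights. The generalization error is

$$R_n(h,\mu)=E\,\lambda(\hat w_{h,\mu})-\lambda(\bar w),\qquad R_n(h)=R_n(h,0).$$

### B. Regular Minima

Let $\Gamma_j=\{x:a_j(x,\bar w)=0\}$ and $\Gamma=\bigcup_j\Gamma_j$. Under condition R1 below, $\Gamma$ consists of a lower-dimensional set and finitely many flat pieces of dimension $k-1$, on each of which exactly one unit switches. We call these pieces *folds*.

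At a point $\xi$ of a fold of unit $j$, let $\nu$ be the unit normal pointing toward $a_j>0$, and let $q=\nabla_wa_j/\|\nabla_xa_j\|$. A small change $v$ of the weights moves the fold by $-q\cdot v$ along $\nu$. Let $J(\xi,y)$ be the jump of $\psi(\cdot,\bar w)$ in the direction $\nu$.

We call $\bar w$ *regular* if the following hold.

- **R1.** Each $\Gamma_j$ has dimension at most $k-1$, and each $\Gamma_i\cap\Gamma_j$, $i\ne j$, has dimension at most $k-2$.
- **R2.** The point $\bar w$ is the only minimizer of $\lambda$ in $W$, it is interior, and the Hessian $H$ of $\lambda$ there is positive definite. (The Hessian exists by Lemma 1.)
- **R3.** $J(\xi,y)f(\xi,y)\neq0$ for some $y$ and some point $\xi$ of a fold.
- **R4.** No nontrivial linear combination of the components of $\psi(\cdot,\bar w)$ is locally constant on $\{z:f(z)>0,\ x\notin\Gamma\}$.

Condition R1 holds for almost all values of the biases. Condition R2 is the usual nondegeneracy assumption. The rescaling symmetry of a unit can be removed by freezing one of its nonzero weights, and a local minimum is covered by taking $W$ small. Condition R3 says that training can move some kink that matters for the loss.

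In mapping estimation with squared error, R4 holds if the derivatives of $g$ with respect to the components of $w$ are linearly independent functions of $X$, as one sees by differentiating in $y$. For two classes with positive densities and cross-entropy loss, it holds if in addition $g(\cdot,\bar w)$ is nowhere locally constant.

The network is not assumed to represent the target. With $\|v\|_*^2=v^TH^{-1}v$, define

$$A=\frac12\int_\Gamma E\,|\nu\cdot(S-S')|\int\|J(\xi,y)\|_*^2\,f(\xi,y)\,dy\,d\xi .\tag{3}$$

Here $d\xi$ is surface measure and $\nu$ acts on the input part of the noise. By R3, $A>0$.

### C. The Gain from Noise

Noise and penalty change the mean gradient by

$$\beta(w)=E\,\psi_h(Z,w)-E\,\psi(Z,w)+\mu\nabla\Omega(w).$$

Let $V$ be the covariance matrix of $\psi(Z,\bar w)$.

*Proposition 1:* Let $\bar w$ be regular. Then $nR_n(0)\to\frac12\operatorname{tr}(H^{-1}V)$. For every $C_0$, uniformly in $h$ and $\mu$ with $b:=h^2+\mu\le n^{-1/2}(\log n)^{C_0}$,

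$$
\begin{aligned}
R_n(h,\mu)-R_n(0)={}&-\frac{Ah}{2n}+\frac12\|\beta(\bar w)\|_*^2-E\,[T\cdot\beta(\bar w+T)]\\
&+O\!\left(n^{-1/30}\left(n^{-3/2}+h/n+b^2\right)\right).
\end{aligned}\tag{4}
$$

Here $T$ is a random vector with mean zero. The vector $\sqrt n\,T$ has bounded moments of every order and converges in distribution to $N(0,H^{-1}VH^{-1})$.

Only the first term of (4) is linear in $h$. This gives the main result.

*Theorem 1:* Let $\bar w$ be regular. If $n^{8/15}h_n\to\infty$ and $n^{1/2}h_n\to0$, then

$$R_n(h_n)-R_n(0)=-(1+o(1))\,\frac{Ah_n}{2n}.$$

On the other hand, $\inf_{\mu\ge0}R_n(0,\mu)\ge R_n(0)-O(n^{-23/15})$. In particular, for $h_n=1/(\sqrt n\log n)$ and all large $n$,

$$R_n(h_n)<\inf_{\mu\ge0}R_n(0,\mu)\le R_n(0).\tag{5}$$

The noise level in (5) uses no knowledge of the network or the data, whereas the weight decay may be tuned to the true distribution.

## III. Choosing the Noise

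### A. Smooth Densities

If $f$ is smooth, more noise can be used and the gain is larger. Let $\Sigma$ be the covariance matrix of $S$, and put

$$\gamma=\frac12\int\psi(z,\bar w)\operatorname{tr}\!\big(\Sigma\nabla^2f(z)\big)\,dz,\qquad B=\|\gamma\|_*^2 .$$

*Theorem 2:* Let $\bar w$ be regular, and let $f$ have three continuous derivatives bounded by $Ce^{-c\|z\|}$. If $n^{-1/2}\le h_n=O(n^{-1/4})$, then

$$R_n(h_n)-R_n(0)=-\frac{Ah_n}{2n}+\frac{Bh_n^4}{2}+o\!\left(\frac{h_n}{n}+h_n^4\right).\tag{6}$$

If $B>0$, $h_n\to0$, and $n^{1/4}h_n\to\infty$, then $R_n(h_n)/R_n(0)\to\infty$.

Thus $h_n=n^{-2/5}$ eventually helps in every smooth regular problem. When $B>0$, the best level in (6) and its gain are

$$h^*=\left(\frac{A}{4Bn}\right)^{1/3},\qquad R_n(0)-R_n(h^*)\sim\frac{3Ah^*}{8n}.\tag{7}$$

The gain is of order $n^{-4/3}$ in every dimension. By contrast, the explicit formulas of [1] give levels of order $n^{-1/(d+4)}$ for $d$-dimensional data. These are eventually harmful for a fixed network when $B>0$.

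The shape of the noise matters little, as was observed experimentally in [1]. If $U$ has variance $v^2$ and quantile function $F^{-1}$, the Cauchy–Schwarz inequality gives

$$\tfrac12E|U-U'|=\int_0^1(2p-1)F^{-1}(p)\,dp\le v/\sqrt3 .$$

For a Gaussian the value is $v/\sqrt\pi$. By (3) and (7), Gaussian noise therefore obtains at least $(3/\pi)^{2/3}>96\%$ of the gain of any noise with the same covariance.

### B. A Data-Driven Noise Level

The constants in (7) can be estimated from back-propagation gradients on the training set itself. Write $P_n$ for the average over the training vectors and $e_1,\dots,e_l$ for the unit vectors.

*Procedure 1:*

1) Train without noise to obtain $\hat w$, and put $\eta=n^{-1/5}$.
2) Let $\hat H$ have the columns $\eta^{-1}P_n[\psi(\hat w+\eta e_a)-\psi(\hat w)]$, $a=1,\dots,l$.
3) With all gradients evaluated at $\hat w$, compute
$$\hat\gamma=\eta^{-2}P_n[\psi_\eta-\psi],\quad \hat B=\hat\gamma^T\hat H^{-1}\hat\gamma,\quad \hat A=\eta^{-1}\operatorname{tr}\big(\hat H^{-1}P_n[\psi\psi^T-\psi_\eta\psi_\eta^T]\big).$$
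4) Train again with the level $\hat h=(\hat A/(4\hat Bn))^{1/3}$, or with level $0$ if this is not a positive number.

*Theorem 3:* Suppose that the assumptions of Theorem 2 hold, $B>0$, and $S$ is Gaussian. Then the generalization error of Procedure 1 is

$$R_n(0)-\frac{3Ah^*}{8n}+o(n^{-4/3}).$$

### C. Mappings That the Network Represents Exactly

Let the output be scalar, let $\ell=\frac12(y-g)^2$, and let $Y=g(X,\bar w)+\varepsilon$. The error $\varepsilon$ is independent of $X$ and has mean zero and variance $\tau^2$. The density now has kinks along the folds, and Theorem 2 does not apply.

Let $f_X$ be the density of $X$, and let $\alpha(\xi)$ be the jump of the normal derivative of $g(\cdot,\bar w)$ at a fold. Put $s(\xi)=\tau\|q(\xi)\|_*$, and let $\zeta_\xi\sim N(0,s(\xi)^2)$ be independent of $S$. Asymptotically, $\zeta_\xi/\sqrt n$ is the error with which training locates the fold at $\xi$.

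*Theorem 4:* In this setting, let $\bar w$ be regular and add noise to the inputs only. For every $\kappa>0$, the quantity $n^{3/2}\big(R_n(\kappa/\sqrt n)-R_n(0)\big)$ converges to

$$\frac12\int_\Gamma\alpha^2s^2f_X\left\{E|\zeta_\xi-\kappa\,\nu\cdot S|-E|\zeta_\xi|-\frac\kappa2E|\nu\cdot(S-S')|\right\}d\xi.\tag{8}$$

For standard Gaussian noise, the expression in braces is

$$\sqrt{2/\pi}\,\big(\sqrt{s^2+\kappa^2}-s\big)-\kappa/\sqrt\pi.\tag{9}$$

It is negative exactly when $\kappa<2\sqrt2\,s$, and it is smallest at $\kappa=s$. The limit (8) is positive for large $\kappa$, so the scale $n^{-1/2}$ in Theorem 1 cannot be raised.

Formula (8) also determines the best spherically symmetric noise. Draw $\xi$ with probability proportional to $\alpha^2s^2f_X\,d\xi$, and put $\zeta=\zeta_\xi$ and $U=\kappa\,\nu\cdot S$. Up to a positive factor and an additive constant, (8) is the continuous ranked probability score [16] of $U$ as a forecast of $\zeta$. In terms of distribution functions,

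$$E|\zeta-U|-\tfrac12E|U-U'|=\tfrac12E|\zeta-\zeta'|+\int(F_\zeta-F_U)^2 .$$

The score is smallest exactly when $U$ has the law of $\zeta$, that is, when $\kappa S$ is $s(\xi)$ times a standard Gaussian vector. This noise satisfies our assumptions if $X$ is bounded or Gaussian. The best noise thus reproduces the network's own uncertainty about its folds.

## IV. Examples

### A. Rectifier Networks with Gaussian Data

Let $X$ and $\varepsilon$ be Gaussian in Section III-C, and take any network satisfying R1. Train any set of weights with linearly independent derivatives that includes the bias of a unit with $\alpha\ne0$ on some fold. Then $\bar w$ is regular in a small ball, and $H$ is the Gram matrix of these derivatives.

Now replace the target by a mollified version, corrected by small smooth bumps so that the residual is orthogonal to the derivatives. The point $\bar w$ remains stationary, and by (A3) it remains regular. This gives examples of any depth for Theorem 2.

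For explicit constants, take a single unit $g=\max\{w\cdot x,0\}$ with $\|\bar w\|=1$, $X\sim N(0,I)$, and $k\ge2$. Then $H=I/2$, $\alpha=1$, $s(\xi)^2=2\tau^2\|\xi\|^2$, and $R_n(0)\sim\tau^2k/(2n)$. By (8) and (9), standard Gaussian noise of level $\tau\sqrt{2k/n}$ lowers the generalization error by a fraction asymptotic to

$$c_k\,\tau\sqrt{k/n},\qquad \lim_{k\to\infty}c_k=2(\sqrt2-1)/\pi\approx0.26 .$$

### B. A Logistic Unit

Folds cannot be dispensed with. Let $u(x)=(1+e^{-x})^{-1}$ and $g(x,w)=w\,u(x)$, $w\in\mathbf R$. Let $X$ take values in $[2,3]$, let $Y=\bar w\,u(X)+\varepsilon$, and use squared error and standard Gaussian input noise. Write $u_i=u(X_i)$, $m_i=E_S\,u(X_i+hS)$, and $v_i=E_S\,u(X_i+hS)^2$. The trained weight is $\sum m_iY_i/\sum v_i$.

By Taylor's formula,

$$m_iu_i-v_i=\tfrac12h^2u_i^2(1-u_i)(4u_i-3)+O(h^4),$$

which is positive for $0<h<h_0$. Hence the variance of the trained weight, given the inputs, is

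$$\tau^2\frac{\sum m_i^2}{(\sum v_i)^2}\ge\frac{\tau^2}{\sum u_i^2}\left(\frac{\sum m_iu_i}{\sum v_i}\right)^2>\frac{\tau^2}{\sum u_i^2}.$$

The last expression is the conditional mean squared error without noise. Every level $0<h<h_0$ is therefore harmful at every sample size.

## V. Conclusions

At a regular minimum of a rectifier network, a small amount of additive noise improves generalization for all large samples. The improvement is linear in the noise level and comes from the folds, and no fixed smooth penalty with $\nabla\Omega(\bar w)\ne0$ reproduces it. The best noise level is much smaller than density estimation suggests.

The results concern a fixed network as $n\to\infty$. The sample size at which the improvement sets in depends on the problem, and the relative gain tends to zero. The criterion is the expected loss, not the misclassification rate. Degenerate minima, and networks with more weights than samples, are not covered.

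## Appendix

We translate $w$ so that $\bar w=0$. After Lemma 1(a) we also change coordinates linearly so that $H=I$. We write $P$ for expectation with respect to $Z$ and put $L=\log^2n$.

A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. The symbol $\tilde O(u)$ denotes a quantity bounded by $u(\log n)^C$ plus a negligible term. For random quantities the bound is to hold, uniformly in $w$, outside an event of negligible probability. All variables whose expectations are taken are polynomially bounded in $n$, the $Z_i$, and $S$. Such events may therefore be ignored, and we may assume $\|Z\|,\|S\|\le L$.

For an on/off pattern $\sigma$ of the hidden units, let $a_j^\sigma$, $\ell^\sigma$, and $\psi^\sigma=\nabla_w\ell^\sigma$ be the smooth functions obtained by freezing the pattern. Along any smooth curve $w(u)$,

$$\frac{d}{du}\ell(z,w(u))=\psi(z,w(u))\cdot w'(u)\quad\text{for a.e. }u.\tag{A1}$$

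Indeed, $\ell=\ell^\sigma$ where the pattern is $\sigma$, and two Lipschitz functions have equal derivatives almost everywhere on the set where they agree (cf. [17]). By Fubini's theorem, (A1) carries over to averages. The word "gradient" is used in this sense below.

*Lemma 1:* Let $n^{-1/2}\le t\le n^{-1/6}$, and let $\|w\|\le t$ in (a), (b), and (d).

(a) $P\psi(w)=Hw+\tilde O(t^2)$.

(b) With the supremum taken over $\|w'\|\le t$, $\|w'-w\|\le\rho$,
$$\int_{\|z\|\le2L}\sup\|\psi(z,w')-\psi(z,w)\|\,dz=\tilde O(\rho+t^2).$$

(c) If $F$ is $\psi(\cdot,w)$ or $\|\psi(\cdot,w)\|^2$, then $\|EF(Z+hS)-EF(Z)\|\le Ch^2$, uniformly for $h\le1$ and $w$ in a bounded set.

(d) If $h\le t$, then $P\|\psi_h(w)\|^2-P\|\psi(w)\|^2=-Ah+\tilde O(t^2)$.

*Proof:* Consider the finitely many hyperplanes $\{a_j^\sigma(\cdot,0)=0\}$, and let $\Gamma'$ be the union of their pairwise intersections. Each $a_j(\cdot,0)$ is affine on every closed cell of this arrangement. By Hoffman's bound [18], the distance to the solution set of a feasible system of linear inequalities is at most a constant times the largest violation. Applied on each cell, it gives

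$$|a_j(x,0)|\ge c\min\{1,\operatorname{dist}(x,\Gamma_j)\}.$$

For $\|x\|\le2L$ and $\|s\|\le Lt$ we have $|a_j(x+s,w)-a_j(x,0)|\le CLt$. Hence unit $j$ keeps its state if $\operatorname{dist}(x,\Gamma_j)>L^2t$.

Call $x$ *far* if $\operatorname{dist}(x,\Gamma)>L^2t$. Call it a *strip* point if $x=\xi+u\nu$, where $|u|\le L^2t$ and $\xi$ lies in a fold at distance more than $CL^2t$ from $\Gamma'$. For large $C$ the strips are disjoint, and by R1 only one unit can switch in each. The remaining *corner* points have volume $\tilde O(t^2)$. The parts of the folds outside the strips have area $\tilde O(t)$.

Let $\sigma(x)$ be the pattern at $(x,0)$. Taylor expansion of the switching $a_j$ gives, on a strip,

$$
\begin{aligned}
\psi(z+s,w)={}&\psi^{\sigma(x)}(z+s,w)\\
&+\big(J(\xi,y)+\tilde O(t)\big)\big(1\{u+\nu\cdot s+q\cdot w+\tilde O(t^2)>0\}-1\{u>0\}\big).
\end{aligned}\tag{A2}
$$

At far points only the first term is present, and at corner points the difference from it is $\tilde O(1)$. On strips, $f(x,y)=f(\xi,y)+\tilde O(t)$.

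Take $s=0$ and integrate over $u$. This gives (b). It also gives $P\psi(w)=P\psi(0)+Hw+\tilde O(t^2)$ with

$$H=E\,\nabla_w^2\ell^{\sigma(X)}(Z,0)+\int_\Gamma\int Jq^Tf\,dy\,d\xi.\tag{A3}$$

Since $0$ is an interior minimum, $P\psi(0)=0$, and (a) follows.

For (c), put $\Phi(s)=EF(Z+s)$, so that $\nabla\Phi(s)=-\int F(z+s)\nabla f(z)\,dz$. The function $F$ is smooth, with polynomial bounds, off a bounded number of hyperplanes. The $\|s\|$-neighborhood of any hyperplane has measure $O(\|s\|)$ for the weight $(1+\|z\|)^Ce^{-c\|z\|}$. By (1), $\|\nabla\Phi(s)-\nabla\Phi(0)\|\le C\|s\|(1+\|s\|)^C$. Now (c) follows from $ES=0$.

For (d), use the identity

$$E\|\psi(Z+hS,w)\|^2-P\|\psi_h(w)\|^2=\tfrac12E\|\psi(Z+hS,w)-\psi(Z+hS',w)\|^2 .$$

Far and corner points contribute $\tilde O(t^2)$ to the right side. On a strip, the indicators for $S$ and $S'$ in (A2) differ on a set of values $u$ of length $h|\nu\cdot(S-S')|+\tilde O(t^2)$. The right side is thus $Ah+\tilde O(t^2)$, and (c) completes the proof. □

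*Lemma 2:* Let $t$ be as in Lemma 1, let $h\le1$, and let $N$ be a nonrandom measurable set. For $\|w\|,\|w'\|\le t$,

$$(P_n-P)\big[(\psi_h(w)-\psi_h(w'))1_N\big]=\tilde O\big(\sqrt{\|w-w'\|/n}+t^2\big).$$

The same holds with $\psi_h\psi_h^T$ in place of $\psi_h$.

*Proof:* Take a $t^2$-net of the ball, of polynomial size. The vector $Z+hS$ has a bounded density. By Lemma 1(b), for two net points the summands are $\tilde O(1)$ and have second moment $\tilde O(\|w-w'\|+t^2)$. Apply Bernstein's inequality and a union bound. The oscillation over a cell of the net has mean $\tilde O(t^2)$, and by the same inequality it has sample mean $\tilde O(t^2)$. □

*Proof of Proposition 1:* The index $\theta=1$ refers to training with $(h,\mu)$, and $\theta=0$ to training with $(0,0)$. Denote the training losses (2) by $\hat\lambda_\theta$, their gradients by $G_\theta$, and their minimizers by $\hat w_\theta$. Put $\psi^{(1)}=\psi_h$, $\psi^{(0)}=\psi$, $\beta_1=\beta$, and $\beta_0=0$. Define

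$$\delta=h+n^{-3/7},\qquad r=\sqrt{\delta/n}+b,\qquad \omega=n^{-1/28}\big(n^{-3/2}+h/n+b^2\big).$$

Then $r\ge n^{-5/7}$ and $r/n\le n^{-1/7}r^2=O(\omega)$. It suffices to prove (4) with the remainder $\tilde O(\omega)$.

*Step 1: Localization.* By R2, $\lambda(w)-\lambda(0)\ge c\|w\|^2$ on $W$. By Lemma 1(c), $\|\beta\|\le Cb$ on bounded sets. Hoeffding's inequality on an $n^{-2}$-net gives

$$(P_n-P)[\ell_h(w)-\ell_h(0)]=\tilde O(\|w\|n^{-1/2}+n^{-2}).$$

Comparing $\hat w_\theta$ with $0$ now yields $\hat w_\theta=\tilde O(n^{-1/2})$.

Let

$$N=\{z:\operatorname{dist}(x,\Gamma)\le L^2\delta\ \text{ or }\ \|z\|>L\},\qquad \pi=P(N),\qquad\hat\pi=P_n(N).$$

By R3, $c\delta\le\pi=\tilde O(\delta)$, and hence $\hat\pi/\pi-1=\tilde O((n\delta)^{-1/2})$. Put $\bar\psi_\theta(w)=E[\psi^{(\theta)}(Z,w)\mid Z\in N]$ and

$$T=-P_n\big[\psi(0)1_{N^c}+\bar\psi_0(0)1_N\big].$$

This is an average of independent centered vectors with bounded moments, and $E\|T+P_n\psi(0)\|^2=\tilde O(\delta/n)$. So $T$ has the properties stated in the proposition.

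From now on $\|w\|\le t=n^{-1/2}(\log n)^{C}$. The constant $C$ is chosen so large that $\|\hat w_\theta\|$, $\|T\|$, and $b$ are all $o(t)$.

Off $N$ the pattern stays frozen when $\|S\|\le L$. There $\ell_h$ differs from the smooth function $E\,\ell^{\sigma(x)}(z+hS,w)$ by a function whose size and Lipschitz constant are negligible. That smooth function differs from $\ell^{\sigma(x)}$ by $\tilde O(h^2)$, and so do its derivatives.

*Step 2: Minimizers and minimum values.* We have the identity

$$G_\theta(w)=w-T+\Delta_\theta(w)+Q_\theta(w),\tag{A4}$$

where

$$
\begin{aligned}
\Delta_\theta(w)&=(P_n-P)\big[(\psi^{(\theta)}(w)-\bar\psi_0(0))1_N\big]+\beta_\theta(w),\\
Q_\theta(w)&=P\psi(w)-w+(P_n-P)\big[(\psi^{(\theta)}(w)-\psi(0))1_{N^c}\big].
\end{aligned}
$$

Lemma 1(a), the smoothness off $N$, and Hoeffding's inequality on a net give

$$Q_\theta=\tilde O(1/n),\qquad Q_1-Q_0=\tilde O(rn^{-1/2}).\tag{A5}$$

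Bernstein's inequality at $w=0$ and Lemma 2 give $\Delta_\theta=\tilde O(r)$. The density of $Z+hS$ is within $Ch$ of $f$, so Lemma 1(b) gives

$$\beta(w)-\beta(w')=\tilde O\big((h+\mu)(\|w-w'\|+1/n)\big).\tag{A6}$$

By (A6) and Lemma 2, $\Delta_\theta$ varies by $\tilde O(n^{-1/7}r)$ over distances $\tilde O(r)$.

Integrate (A4) from $T$ to $\hat w_\theta$ and use minimality. This gives $\hat w_\theta-T=\tilde O(r)$. Put $w_\theta^\circ=T-\Delta_\theta(T)$. On the triangle with vertices $T$, $\hat w_\theta$, $w_\theta^\circ$, we have $G_\theta(w)=w-w_\theta^\circ+\tilde O(n^{-1/7}r)$. Integration along its sides, and minimality again, yield

$$\hat w_\theta=T-\Delta_\theta(T)+\tilde O(n^{-1/7}r),\tag{A7}$$

$$\min\hat\lambda_\theta=\hat\lambda_\theta(T)-\tfrac12\|\Delta_\theta(T)\|^2+\tilde O(\omega).\tag{A8}$$

For $h=\mu=0$, (A7) gives the stated limit of $nR_n(0)$. In general, put $\Xi=\frac12\|\Delta_1(T)\|^2-\frac12\|\Delta_0(T)\|^2$. By Lemma 1(a) and (A7),

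$$
\begin{aligned}
\lambda(\hat w_1)-\lambda(\hat w_0)&=\tfrac12\|\hat w_1\|^2-\tfrac12\|\hat w_0\|^2+\tilde O(r/n)\\
&=T\cdot(\hat w_1-\hat w_0)+\Xi+\tilde O(\omega).
\end{aligned}\tag{A9}
$$

*Step 3: Averaging over the samples near the folds.* Let $\mathcal F$ record which samples lie in $N$ and the values of the others. Then $T$ is $\mathcal F$-measurable. Given $\mathcal F$, the samples in $N$ are independent with law $P(\cdot\mid N)$. Thus

$$E[\Delta_\theta(w)\mid\mathcal F]=\beta_\theta(w)+(\hat\pi-\pi)\big(\bar\psi_\theta(w)-\bar\psi_0(0)\big).$$

By Lemma 1(b), $\pi(\bar\psi_0(w)-\bar\psi_0(0))=\tilde O(n^{-1/2})$. By Lemma 1(c) and the smoothness off $N$, $\pi(\bar\psi_1(w)-\bar\psi_0(w))=\tilde O(h^2)$. It follows that

$$
\begin{aligned}
E[\Delta_\theta(w)\mid\mathcal F]&=\beta_\theta(w)+\tilde O(n^{-11/14}),\\
E[\Delta_1(w)-\Delta_0(w)\mid\mathcal F]&=\beta(w)+\tilde O(h^{3/2}n^{-1/2}).
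\end{aligned}\tag{A10}
$$

The trace of the conditional covariance of $\Delta_\theta(w)$ is

$$\frac{\hat\pi}{n\pi}\Big(P\big[\|\psi^{(\theta)}(w)\|^21_N\big]-\pi\|\bar\psi_\theta(w)\|^2\Big).$$

Apply Lemma 1(d) with $t+h$ in place of $t$, noting that $N^c$ contributes $\tilde O(h^2)$. The trace for $\theta=1$ minus the trace for $\theta=0$ is then

$$\frac{\hat\pi}{n\pi}\big(-Ah+\tilde O(h^2+1/n)\big).$$

By (A6), $\|\beta(T)\|^2-\|\beta(0)\|^2=\tilde O(b(h+\mu)n^{-1/2})$. We also have $bn^{-11/14}\le\omega$ and $bhn^{-1/2}\le\sqrt h\,(b^2+h/n)$. Altogether,

$$E[\Xi\mid\mathcal F]=-\frac{Ah}{2n}+\frac12\|\beta(0)\|^2+\tilde O(\omega).\tag{A11}$$

*Step 4: Integration by parts.* It remains to evaluate $E[T\cdot(\hat w_1-\hat w_0)]$, for which (A7) is too crude.

Let $\psi_z$ be the Jacobian of $\psi(z,0)$ in $z$. By R4 there is a smooth function $\chi\ge0$, compactly supported in $\{f>0,\ x\notin\Gamma\}$, for which $P[\chi\psi_z\psi_z^T]$ is invertible. Put

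$$M=-\chi\,\psi_z^T\big(P[\chi\psi_z\psi_z^T]\big)^{-1},\qquad\text{so that}\qquad P[\psi_zM]=-I .$$

For large $n$, a neighborhood of the support of $M$ lies in $N^c$. On functions of the sample, define the differential operator

$$\mathcal D=\sum_{i=1}^n\big(M(z_i)T\big)\cdot\nabla_{z_i}.$$

Then $\mathcal DT=-P_n[\psi_zM]\,T=T+\tilde O(1/n)$.

Suppose that $F$ is Lipschitz in each $z_i$ near the support of $M$, with polynomial bounds. Integration by parts in each $z_i$ gives

$$E\,\mathcal DF=E\,\Lambda F,\qquad \Lambda=-T\cdot\sum_{i=1}^n\frac{\operatorname{div}(fM)}{f}(Z_i)+P_n\operatorname{tr}(\psi_zM),\tag{A12}$$

where the divergence is taken column by column. The terms of the sum are bounded and centered, so $\Lambda=\tilde O(1)$. Moreover, $\Lambda$ is $\mathcal F$-measurable, and the choice $F=1$ shows that $E\Lambda=0$.

We apply (A12) to

$$D=\big(\min\hat\lambda_1-\hat\lambda_1(0)\big)-\big(\min\hat\lambda_0-\hat\lambda_0(0)\big),$$

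which is locally Lipschitz in the sample.

First we compute $\mathcal DD$. Let $K_\theta(w)$ be the result of applying $P_n[M^T\nabla_z\,\cdot\,]$ to the frozen-pattern loss at $w$ minus that at $0$, with noise if $\theta=1$. Then

$$K_\theta(0)=0,\qquad\nabla K_\theta=-I+\tilde O(n^{-1/2}),\qquad\nabla(K_1-K_0)=\tilde O(h^2).$$

Hold $w=\hat w_\theta$ fixed and vary the sample. The function $\hat\lambda_\theta(w)-\min\hat\lambda_\theta$ is nonnegative and vanishes at the given sample. By Step 1, $\hat\lambda_\theta(w)$ is smooth in $z_i$ near the support of $M$, apart from a term with negligible Lipschitz constant. Wherever the partial derivatives of the minimum exist, they therefore equal those of the smooth part up to a negligible error. Almost everywhere, and up to such an error,

$$\mathcal DD=T\cdot\big(K_1(\hat w_1)-K_0(\hat w_0)\big)=-T\cdot(\hat w_1-\hat w_0)+\tilde O(r/n).\tag{A13}$$

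Next we approximate $D$ itself. Put $d_w=(\ell_h-\ell)(\cdot,w)-(\ell_h-\ell)(\cdot,0)$ and

$$U(w)=(P_n-P)[d_w1_N]+Pd_w+\mu\big(\Omega(w)-\Omega(0)\big).$$

The gradient of $U$ is $\Delta_1-\Delta_0$. By (A4), (A5), and (A8),

$$D=U(T)-\Xi+\tilde O(\omega).$$

By (A11) and the properties of $\Lambda$, we have $E\Lambda\Xi=\tilde O(\omega)$. The function $U$ depends on the sample only through the points in $N$, so $\mathcal D$ acts on $U(T)$ only through $T$. Using (A12) twice, then (A1) and (A10), we obtain

$$
\begin{aligned}
E\,\mathcal DD&=E\,\Lambda U(T)+\tilde O(\omega)\\
&=E\big[(\Delta_1-\Delta_0)(T)\cdot\mathcal DT\big]+\tilde O(\omega)=E[T\cdot\beta(T)]+\tilde O(\omega).
\end{aligned}
$$

By (A13), $E[T\cdot(\hat w_1-\hat w_0)]=-E[T\cdot\beta(T)]+\tilde O(\omega)$. Together with (A9) and (A11), this proves (4). □

*Proof of Theorem 1:* For $\mu=0$, Lemma 1(c) bounds the second and third terms of (4) by $C(h^4+h^2n^{-1/2})$. In the stated range, this bound and the remainder are $o(h/n)$.

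Now let $h=0$. If $\mu\le n^{-1/2}(\log n)^{C_0}$, then $\|\beta(0)\|^2\ge c\mu^2$, while $ET=0$ gives $|E[T\cdot\beta(T)]|\le C\mu/n$. By (4),

$$R_n(0,\mu)-R_n(0)\ge c\mu^2-C\mu/n-O(n^{-23/15})\ge-O(n^{-23/15}).$$

For larger $\mu$, put $t=n^{-1/2}\log n$. By Lemmas 1(a) and 2, the gradient of (2) is $\beta(w)+\tilde O(n^{-1/2})$ on the ball $\|w\|\le2t$. If $C_0$ is large enough, the training loss strictly decreases in the direction $-\nabla\Omega(0)$ throughout this ball. No minimizer then has norm at most $t$. Hence $R_n(0,\mu)\ge ct^2>R_n(0)$ for large $n$. Finally, (5) follows because $n^{-23/15}=o(n^{-3/2}/\log n)$. □

*Proof of Theorem 2:* For small $h$, the density of $Z+hS$ is

$$f+\tfrac12h^2\operatorname{tr}(\Sigma\nabla^2f)+O(h^3e^{-c\|z\|}).$$

With Lemma 1(b), this gives, for $\|w\|=\tilde O(n^{-1/2})$,

$$\beta(0)=h^2\gamma+O(h^3),\qquad\beta(w)-\beta(0)=\tilde O(h^2n^{-1/2}).\tag{A14}$$

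Since $ET=0$, we get $E[T\cdot\beta(T)]=\tilde O(h^2/n)$. So (4) implies (6) whenever $h\ge n^{-1/2}$ and $h^2\le n^{-1/2}(\log n)^{C_0}$. This also proves the last assertion in that range. For larger $h\to0$, the final argument of the preceding proof applies in the direction $-\gamma$ and gives $nR_n(h)\ge c\log^2n$. □

*Proof of Theorem 3:* Lemmas 1(a) and 2, with $t$ of order $\eta$, give $\hat H=H+\tilde O(\eta)$.

At $w=0$, the functions $\psi_\eta-\psi$ and $\psi\psi^T-\psi_\eta\psi_\eta^T$ are $\tilde O(\eta^2)$ off a set of probability $\tilde O(\eta)$. Their sample means therefore deviate from their means by $\tilde O(\sqrt{\eta/n})=\tilde O(\eta^3)$. By Lemma 2, the same holds at $\hat w$. Now (A14) and Lemma 1(d) give $\hat\gamma=\gamma+\tilde O(\eta)$ and $\hat A=A+\tilde O(\eta)$. Thus $\hat h/h^*-1=\tilde O(\eta)$.

For Gaussian $S$, the total variation distance between the laws of $hS$ and $h'S$ is $O(|h/h'-1|)$. Hence, for $h/h^*-1=\tilde O(\eta)$, we have $\psi_h-\psi_{h^*}=\tilde O(\eta)$. This difference is $\tilde O(h^{*2})$ off a set of probability $\tilde O(h^*)$.

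Let $G$ and $\hat G$ be the gradients of the training losses at the levels $h^*$ and $\hat h$. Apply Bernstein's inequality on a net in $(h,w)$, as in Lemma 2, and use (A14) for the means. For $\|w\|=\tilde O(n^{-1/2})$ this gives

$$\hat G(w)-G(w)=\tilde O\big(\eta\sqrt{h^*/n}+\eta h^{*2}+1/n\big)=\tilde O(n^{-13/15}).\tag{A15}$$

The localization in Step 1 is uniform in $h\le2h^*$, by a net in $h$, so both minimizers lie in this region. There, Lemmas 1(a) and 2 and (A14) give

$$\|G(w)-G(w')-(w-w')\|\le\tfrac14\|w-w'\|+\tilde O(1/n).\tag{A16}$$

By (A15) and (A16), each of the two gradients is $\tilde O(n^{-13/15})$ at its own minimizer, since otherwise a short step against it would lower the loss. The same two estimates then put the minimizers within $\tilde O(n^{-13/15})$ of each other. Their test losses differ by $\tilde O(n^{-41/30})=o(n^{-4/3})$, and (7) completes the proof. □

*Proof of Theorem 4:* Let $h=\kappa/\sqrt n$. By (4), only the term $E[T\cdot\beta(T)]$ has to be evaluated. Write $\dot g=\nabla_wg$, and let $f_{X,h}$ be the density of $X+hS$. Then

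$$\beta(w)=\int\big(g(x,w)-g(x,0)\big)\,\dot g(x,w)\,(f_{X,h}-f_X)\,dx+\int e(x)\,\dot g(x,w)\,dx,$$

where

$$e(x)=E\big[(g(x,0)-g(x-hS,0))\,f_X(x-hS)\big].$$

Since $f_X$ is differentiable almost everywhere and $ES=0$, dominated convergence shows that the first integral is $o(h)\|w\|$. It contributes $o(n^{-3/2})$. In the second integral we may subtract $\dot g(x,0)$ from $\dot g(x,w)$, because $ET=0$.

Use the decomposition in Lemma 1 with $t=\tilde O(n^{-1/2})$. We have $e=\tilde O(t)$ everywhere and $e=\tilde O(t^2)$ at far points. On a strip, $g(\cdot,0)$ is an affine function plus $\alpha u_+$, so

$$e=-\alpha f_X(\xi)\,p_h(u)+\tilde O(t^2),\qquad p_h(u)=E(u-h\nu\cdot S)_+-u_+ .$$

The jump of $\dot g$ is $\alpha q$. Formula (A2), applied to $\dot g$, gives

$$-w\cdot\int e\,\big(\dot g(x,w)-\dot g(x,0)\big)dx=\int_\Gamma\alpha^2f_X\,(q\cdot w)\int_{-q\cdot w}^0p_h(u)\,du\,d\xi+\tilde O(t^4).$$

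Here $V=\tau^2H$, so $\sqrt n\,q\cdot T$ converges in distribution to $\zeta_\xi$. Also $p_h(u)=n^{-1/2}p_\kappa(\sqrt n\,u)$, and $p_\kappa$ is bounded. By uniform integrability and Gaussian integration by parts,

$$-n^{3/2}E[T\cdot\beta(T)]\to\int_\Gamma\alpha^2f_X\,E\Big[\zeta_\xi\int_{-\zeta_\xi}^0p_\kappa\Big]d\xi=\int_\Gamma\alpha^2s^2f_X\,E\,p_\kappa(-\zeta_\xi)\,d\xi .$$

Since $\zeta_\xi$ is symmetric and $S$ is centered,

$$E\,p_\kappa(-\zeta_\xi)=\tfrac12\big(E|\zeta_\xi-\kappa\,\nu\cdot S|-E|\zeta_\xi|\big).$$

Finally, $J=(g-y)\alpha q$, so $\int\|J\|_*^2f\,dy=\alpha^2s^2f_X$. The first term of (4) therefore supplies the last term of (8). □
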